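# Tracking a changing optimum with one measurement per iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method that measures the objective once per iteration is most needed when the objective changes between measurements. We determine how well such a method can follow a changing Lipschitz convex function of $n$ variables. Suppose the $T$ iterations split into $S$ unknown pieces, inside which the noise and the one-step changes are at most $\sigma$. We give a polynomial-time algorithm that is not told $S$ and has expected regret $\widetilde O(n^{3/2}\sqrt{\sigma ST}+n^3S)$ against the best point of each piece. For $\sigma=1$ this covers every bounded sequence fixed in advance. For fixed $n$ and $S\ge3$, the bound is optimal in $\sigma$, $S$ and $T$ up to logarithms. On the instances that prove optimality, a second simultaneous measurement reduces the regret to $\widetilde O(n^3S)$.

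## 1 Introduction

We study the sequence of problems
$$({\rm P}_t)\qquad \min_{x\in K} f_t(x),\qquad t=1,\dots,T,$$
where $K\subset\mathbb R^n$ is a convex body and the convex functions $f_t$ are unknown and fixed in advance. At iteration $t$ an algorithm selects one point $x_t\in K$ and sees $y_t=f_t(x_t)+\varepsilon_t$.

For a fixed objective, the classical tool is the stochastic approximation scheme $\hat x_{k+1}=\hat x_k-a_k\hat g_k$. Kiefer and Wolfowitz [14] build $\hat g_k$ from $2n$ measurements. Spall's simultaneous perturbation method (SPSA) [21] needs two:
$$\hat g_k=\frac{y(\hat x_k+c_k\xi_k)-y(\hat x_k-c_k\xi_k)}{2c_k}\,\xi_k^{-1}.$$
In feedback control the system may change between these two measurements, and Spall [22] therefore proposed a one-measurement form. Its error contains a term, driven by the level of the objective, that the difference would have cancelled.

Li, Xia and Xu [16] asked whether one measurement per iteration can be efficient. Their algorithm SPSA1-A follows each pair of measurements by a step whose descent side is predicted from that pair. Their analysis concerns a fixed objective.

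When the objective changes, the natural criterion is the regret
$$R_T=E\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big)$$
against a moving sequence $x_t^*\in K$. We call this sequence **$(S,\sigma)$-admissible** if $\{1,\dots,T\}$ splits into at most $S$ intervals, called pieces, such that
$$x_t^*=x_{t-1}^*\quad\text{and}\quad\|f_t-f_{t-1}\|_\infty\le\sigma$$
whenever $t-1$ and $t$ lie in the same piece. If $0\le f_t\le1$ and $\sigma=1$, the second condition is void and $R_T$ is the usual switching regret.

For $S=1$, Bubeck, Eldan and Lee [6] obtained regret ${\rm poly}(n)\sqrt T$ in polynomial time, up to logarithms. Newton methods [15, 10] led to the rate $\widetilde O(n^{3/2}\sqrt T)$ of Bakhtiari, Jamieson, Lattimore and Ratliff [3]; see also He and Zhang [13].

Less is known about moving targets. Zhao et al. [26] obtained bounds growing like $T^{3/4}$. Liu et al. [17] gave a polynomial-time method of order $S^{1/4}T^{3/4}$, and a method of order $n^{5/2}\sqrt{ST}$ that does not run in polynomial time. Both rates use knowledge of $S$.

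Even for finitely many arms, attaining $\sqrt{ST}$ without knowing $S$ was a long-standing problem [1, 2]. It is impossible against an adaptive adversary [19], and Zhang [25] recently achieved it for losses fixed in advance. For convex functions, the following question remains.

*How well can a changing optimum be followed with one measurement per iteration when the number of changes is unknown, and what would a second measurement add?*

We answer it with one algorithm that satisfies, for all $S$ simultaneously,
$$R_T=\widetilde O\big(n^{3/2}\sqrt{\sigma ST}+n^3S\big).$$
To our knowledge, for general Lipschitz convex functions this is the first polynomial-time bound of order $\sqrt{ST}$, and the first such bound that does not require $S$. The factor $\sqrt\sigma$, where one might expect $\sigma$, is unavoidable. It is the price of watching for changes with a single measurement.

Several ingredients come from earlier work.

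- Challenging a main learner on random intervals, at random learning rates, follows Zhang [25]. Random launching also appears in [2, 23].
- Dyadic intervals, product weights and variance bonuses come from [9], [8] and [1, 18], respectively.
- Favouring a point that has just performed well is due to Bubeck, Li, Luo and Wei [7]; see also [24].
- Our sampler is a variant of the restarted Newton methods in [15, 10, 3, 13], and it uses the convex extension of [20, 10]. We claim no novelty for its rate. We prove the form that we need.

The new elements are the shortened probes of Section 2, their combination through a weighted centre, and the resulting rates.

Section 2 presents the algorithm and its analysis. Section 3 gives the lower bound and the comparison with two measurements. Section 4 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\|x\|_A^2=x^\top Ax$, and $\|x\|_K=\inf\{s>0:x\in sK\}$. The vector $Z$ is standard Gaussian. We write $[y]_b$ for $y$ clipped to $[-b,b]$, and $y_+=\max\{y,0\}$. The letter $C$ denotes absolute constants, and $\widetilde O$ hides powers of $\log(nT)$. We assume $T\ge6$.

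## 2 One-measurement tracking algorithm

### 2.1 The new algorithm

The construction rests on three observations.

(a) By convexity, the point $c+\theta(z-c)$ retains a fraction $\theta$ of any improvement that $z$ offers over $c$, and trying it costs at most $\theta$. Disturbances of size $\sigma$ allow us to take $\theta$ as small as $\sigma$.

(b) A large difference between two measurements makes an estimate noisy. It also predicts which of the two points will be better next, and repeating that point pays for the variance.

(c) The functions are fixed in advance. Hence fast searches run on a random fraction of the time intervals collect the same fraction of what they could gain on all of them.

These lead to the following rule.

*Adapt faster only after occasional fast searches have gained enough to pay for it.*

We take $1/T\le\sigma\le1$, raising $\sigma$ to $1/T$ if necessary. With a sufficiently large absolute constant $C_0$, put
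$$L=C_0\log(nT),\quad N=\lfloor T/3\rfloor,\quad J=\lceil\log_2N\rceil,\quad M=(J+1)^2,$$
$$\beta=L^4,\quad Q=n^3L^6,\quad G=2^{12}\beta M^2.$$

The iterations are grouped into $N$ **blocks** of three, and the last $T-3N$ iterations are arbitrary. Let $F_k$ be the average of the three functions in block $k$. The first routine uses one block to compare two points.

> **Algorithm 1: Compare$(c,u,\theta,\gamma)$**, where $\sigma\le\theta\le1$ and $0\le\gamma\theta\le1/16$
>
> 1. Measure at $c$ and at $u$, in uniformly random order. Set $\Delta=[y(u)-y(c)]_{4\theta}$.
> 2. Set $q=\frac12-\gamma\Delta$. Measure again, at $u$ with probability $q$ and at $c$ otherwise. Let $\rho$ be the new value minus the earlier value at that point, clipped to $[-4\sigma,4\sigma]$.
> 3. Return $d=\Delta+\rho/(3q)$ if $u$ was repeated, and $d=\Delta-\rho/(3(1-q))$ otherwise.

The second routine proposes simultaneous perturbations and learns from a scalar reply. Put $D=nL^3$ and $\lambda=1/(DL)$.

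> **Algorithm 2: Sampler**
>
> A phase starts with $\mu=0$, $P=D^2I/8$ and $U(x)=\Phi(x)=\|x\|_P^2$. Each step is as follows.
>
> 1. Draw $Z$. Set $\chi=1$ if $\|Z\|^2\le nL$ and $\pm P^{-1/2}Z\in K$, and $\chi=0$ otherwise. Propose $X=\mu+\chi P^{-1/2}Z$ and receive $Y$.
> 2. Set $\hat g=\frac{\chi Y}{n}P^{1/2}Z$ and $\hat H=\frac{\lambda\chi Y}{2n}P^{1/2}(ZZ^\top-I)P^{1/2}$.
> 3. Add $\hat H$ to $P$. Add $\|x-\mu\|_{\hat H}^2$ to $U(x)$. Add $\|x-\mu\|_{\hat H}^2+2\hat g^\top(x-\mu)$ to $\Phi(x)$.
> 4. If $P\not\succeq D^2I/16$, start a new phase. Otherwise set $\mu=\arg\min_K\Phi$, and start a new phase if $U(\mu)\ge D^2$ or if the sum of $Y^2$ over the phase has reached $n^3L^2$.

By symmetry $X$ has mean $\mu$, and $X\in2K$ always.

A **probe** with rate $\eta\le1/G$ occupies one of $M$ slots during an interval of blocks. It owns a sampler, a **credit** that starts at zero, and a weight $w\in[w_\eta,1]$ that starts at $w_\eta=G\sigma\eta$. In a block with centre $c$, it takes the following step.

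1. Obtain $X$ from the sampler. Put $\nu=\max\{1,\|X\|_K\}$, $z=X/\nu$ and $\theta=\max\{w,\sigma\}$.
2. If the probe's slot is drawn, then with probability $w/\theta$ call
$$d={\rm Compare}\big(c,\;c+\theta(z-c),\;\theta,\;G\eta/(16w)\big)$$
and set $h=M\eta d/w$. In all other cases set $h=0$.
3. Reply $Y=\nu h+3\eta(\nu-1)$ to the sampler.
4. Put $\tilde w=w(1-Y+\beta Y^2)$. Add $(\tilde w-1)_+/\eta$ to the credit. Replace $w$ by the projection of $\tilde w$ onto $[w_\eta,1]$.

The call is legitimate because $\theta/w\le1/(G\eta)$.

Define the budget $\Lambda(\eta)=MG\sigma N\eta$. Let $\eta[m]$ be the smallest rate in $\{2^{-j}/G:j\ge0\}$ with $mQ/\eta\le\Lambda(\eta)$, or $1/G$ if there is none. We call the complete method SPSA1-T.

> **Algorithm 3: SPSA1-T**
>
> **Input:** $K$, $T$, $\sigma$.
>
> Set $\eta=\eta[1]$ and start an epoch. An epoch discards all earlier probes and credits. For each level $j=0,\dots,J$, it cuts the remaining blocks into consecutive intervals of length $2^j$, truncating the last one. In block $k$:
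>
> 1. For each interval $I$ that begins at $k$, of level $j$, and each $r\in\{0,\dots,J\}$ with $2^r\eta\le1/G$, toss an independent coin $\zeta_{I,r}$ with success probability $2^{-r}$. On success, place a new probe of rate $2^r\eta$ in slot $(j,r)$ for the duration of $I$.
> 2. Call the probes with $r=0$ the **main** probes. Set $c_k=\sum w\mu/\sum w$, with sums over the active main probes.
> 3. Draw one of the $M$ slots uniformly, and let every active probe take its step with centre $c_k$. If no comparison is called, measure three times at $c_k$.
> 4. If $\eta<1/G$ and the total credit earned in the epoch is at least $200M\Lambda(\eta)$, double $\eta$ and start a new epoch.

Every iteration makes exactly one measurement, at a point of $K$. A block requires $O(\log^2T)$ matrix square roots, evaluations of $\|\cdot\|_K$, and convex quadratic minimizations over $K$.

### 2.2 Theoretical analysis

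The proofs are in the Appendix. We use three assumptions.

**Assumption 1.** $K$ lies in the unit ball, contains $0$ in its interior, and satisfies $E\|Z\|_K\le n\sqrt{2\log(n+1)}$.

This only fixes coordinates. It holds for the ball. It also holds for every convex body whose smallest enclosing ellipsoid has been mapped to the unit ball. Indeed, the polar body is then in John's position, and among such bodies the regular simplex has the largest mean width (Barthe [4]; the same normalization is used in [10]). Our statements about running time exclude this one-time change of coordinates.

**Assumption 2.** The functions $f_t:K\to\mathbb R$ are convex and fixed in advance, and $|f_t(x)-f_t(x')|\le\|x-x'\|_{K-K}$ for all $x,x'\in K$.

This condition is affine invariant. It holds whenever the Euclidean Lipschitz constant is at most $1/{\rm diam}(K)$.

**Assumption 3.** Given the past and $x_t$, the law of $\varepsilon_t$ depends only on $(t,x_t)$. It has mean zero, and $|\varepsilon_t|\le\sigma$.

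Fix an $(S,\sigma)$-admissible sequence. A block is **regular** if it lies inside one piece, so fewer than $S$ blocks are irregular. Lemma 1 makes observation (b) precise.

**Lemma 1.** *Let $u=c+\theta(z-c)$ with $c,z\in K$. Algorithm 1 always returns $|d|\le10\theta$. In a regular block $k$, we have $Ed=F_k(u)-F_k(c)$ and*
$$E\sum_{t\in{\rm block}\ k}f_t(x_t)-3F_k(c)\le\tfrac32Ed-\tfrac\gamma4Ed^2+33\gamma\sigma^2 .$$

Lemma 2 bounds the regret of the sampler by the squares of its replies. Here $\mathscr F_k$ is the history before step $k$.

**Lemma 2.** *Run Algorithm 2 for at most $T$ steps. Suppose that $|Y_k|\le1/2$ and $E[Y_k\mid\mathscr F_k,Z_k]=e_k(X_k)$. Suppose also that $e_k:\mathbb R^n\to\mathbb R$ is $\mathscr F_k$-measurable, convex and $n$-Lipschitz, with $|e_k|\le1$ on $K$. Then, with probability at least $1-T^{-4}$, for all $m$ and all $x\in K$,*
$$\sum_{k\le m}\big(Y_k-e_k(x)\big)\le\frac Q2+\frac\beta2\sum_{k\le m}Y_k^2 .$$

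For a probe with rate $\eta$ on an interval $I$, let $\mathcal C(m)$ be its credit after block $m$. Put
$$\phi_k(z)=\frac{F_k(c_k+\theta_k(z-c_k))-F_k(c_k)}{\theta_k},\qquad \mathcal V(m)=\frac{8\beta}{\eta}\sum_{k\in I,\,k\le m}w_kh_k^2 .$$
Lemma 3 shows that credit represents a real gain, up to $\mathcal V$ and a small overhead. It also shows that a probe earns credit whenever some point is much better than the centres.

**Lemma 3.** *The following statements hold conditionally on the history at the launch of the probe.*

*(i) Let $\tau$ be a stopping time, and let $I$ contain $i$ irregular blocks. With sums over $k\in I$, $k\le\tau$,*
$$\max\Big\{E\sum w_k\phi_k(z_k),\ E\sum w_k\phi_k(\mu_k)\Big\}\le E[\mathcal V(\tau)-\mathcal C(\tau)]+23w_\eta|I|+47i .$$

*(ii) Suppose all blocks of $I$ are regular. With probability at least $1-T^{-4}$, for all $m\in I$ and $x\in K$,*
$$\sum_{k\in I,\,k\le m}\big(F_k(c_k)-F_k(x)\big)\le Q/\eta+\mathcal C(m).$$

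We can now state the main result.

**Proposition 1.** *Under Assumptions 1–3, for every $S$ and every $(S,\sigma)$-admissible sequence, SPSA1-T satisfies*
$$R_T\le C\log^{16}(nT)\,\big(n^{3/2}\sqrt{\sigma ST}+n^3S\big).$$

The same algorithm also follows gradual change, without being told its amount.

**Corollary 1.** *Suppose in addition that $0\le f_t\le1$, and take $\sigma=1$. For any sequence $x_t^*\in K$, put*
$$B=\min\Big\{\sum_{t\ge2}\|f_t-f_{t-1}\|_\infty,\ \sum_{t\ge2}\|x_t^*-x_{t-1}^*\|_{K-K}\Big\}.$$
*Then $R_T=\widetilde O\big(n^{3/2}\sqrt T+nB^{1/3}T^{2/3}\big)$.*

For the first measure of change, $B^{1/3}T^{2/3}$ is the order of the lower bound of Besbes, Gur and Zeevi [5].

## 3 Comparison with two measurements

To isolate what a second measurement provides, we consider a class with no measurement noise. Let $\mathcal L(S,\sigma)$ consist of the sequences
$$f_t=g_t+b_t .$$
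Here $g_t$ satisfies Assumption 2 and is constant in $t$ on each of at most $S$ pieces. The numbers $b_t\in[0,\sigma]$ are unknown shifts of level. We take $x_t^*$ to be a minimizer for its piece, so that the sequence $x_t^*$ is $(S,\sigma)$-admissible.

### 3.1 One measurement

**Proposition 2.** *Let $3\le S\le T$ and $0\le\sigma\le1$. Consider any algorithm that makes one measurement per iteration, even one that knows $S$ and $\sigma$. There is a sequence in $\mathcal L(S,\sigma)$, with values in $[0,1]$, for which*
$$R_T\ge C^{-1}\big(\sqrt{\sigma ST}+S\big).$$
*The term $S/C$ remains for any number of simultaneous measurements.*

### 3.2 Two measurements

Now let an algorithm choose two points at iteration $t$, observe $f_t$ at both, and be charged the average of the two values.

**Proposition 3.** *Under Assumption 1, there is a two-measurement algorithm that knows neither $S$ nor $\sigma$ and satisfies $R_T\le C\log^{16}(nT)\,n^3S$ on $\mathcal L(S,\sigma)$.*

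For fixed $n$ and $S\ge3$, Propositions 1–3 give the following minimax regrets on $\mathcal L(S,\sigma)$, up to logarithms.

| Measurements per iteration | $\sigma\le S/T$ | $\sigma\ge S/T$ |
|---|---|---|
| One | $S$ | $\sqrt{\sigma ST}$ |
| Two | $S$ | $S$ |

On this class, one measurement is as efficient as two exactly when $\sigma$ is at most of order $S/T$, up to logarithms.

## 4 Conclusion

With one measurement per iteration, a changing convex objective can be tracked in polynomial time at the rate $\sqrt{\sigma ST}+S$, without knowledge of $S$. Up to logarithms and factors depending on the dimension, no such algorithm does better. A second measurement removes the first term when the disturbance is common to both measurements.

The algorithm needs the bound $\sigma$, although $\sigma=1$ is always valid when the function values lie in $[0,1]$ and the noise is at most one. We have not shown that the dependence on $n$ is optimal. The logarithmic factors are large, and we make no claim about numerical performance.

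## Appendix A. Proof of Lemma 1

Since $q\in[1/4,3/4]$, we have $|d-\Delta|\le16\sigma/3$. Hence $|d|\le10\theta$.

Let the block be regular, with functions $f_1,f_2,f_3$. Nothing is clipped, because $|y(u)-y(c)|\le\theta+3\sigma$ and a repeated measurement changes by at most $4\sigma$. Put $r=f_3(u)-f_3(c)-\Delta$, so that $|r|\le6\sigma$.

Given the first two measurements, $d$ has mean $\Delta+r/3$. The random order gives $E\Delta=\frac12\sum_{i=1}^2(f_i(u)-f_i(c))$. Therefore $Ed=F_k(u)-F_k(c)$.

The expected sum of the three function values is
$$\tfrac32\big(F_k(u)+F_k(c)\big)-\gamma E[\Delta(\Delta+r)].$$
Finally,
$$\Delta(\Delta+r)\ge\tfrac12\Delta^2-18\sigma^2\ge\tfrac14d^2-33\sigma^2 .\qquad\square$$

## Appendix B. Proof of Lemma 2

In this proof the constants $C$ do not depend on $C_0$. The letter $\epsilon$ denotes a quantity bounded by $C/\sqrt L$, so it is small when $C_0$ is large. Put $\delta=e^{-L}$ and $E_k=E[\,\cdot\mid\mathscr F_k]$.

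Fix one phase and number its steps $1,\dots,\ell$. The index $\ell+1$ refers to the state computed in the last step, before any reset. Define
$$v_k(x)=P_k^{1/2}(x-\mu_k),\qquad \varphi_k(v)=\tfrac1n e_k(\mu_k+P_k^{-1/2}v),\qquad \bar\varphi_k(v)=E\varphi_k(v+Z),$$
$$g_k=P_k^{1/2}\nabla\bar\varphi_k(0),\qquad H_k=\tfrac\lambda2P_k^{1/2}\nabla^2\bar\varphi_k(0)P_k^{1/2},\qquad s_k(x)=\frac{\bar\varphi_k(\lambda v_k(x))-\bar\varphi_k(0)}\lambda .$$
The function $s_k$ is convex, and $\varphi_k$ is convex and 1-Lipschitz. Gaussian integration by parts gives
$$0\preceq\nabla^2\bar\varphi_k\preceq I,\qquad 0\preceq H_k\preceq\tfrac\lambda2P_k,\qquad\|H_k\|\le\tfrac\lambda2\|P_k\|^{1/2}.\tag{1}$$

**Step 1: smoothing.** We first use the gradient estimate of [12], whose proof is short in this setting. Drop the index $k$. For a unit vector $u$, the function $m(v)=u^\top\nabla^2\bar\varphi(v)u\le1$ is the Gaussian convolution of a nonnegative measure. Unless $m\equiv0$, the function $\log m(v)+\|v\|^2/2$ is therefore convex. For every $b$ this gives
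$$0\ge\log m(v+b)\ge\log m(v)+b^\top\nabla\log m(v)-\|b\|^2/2 .$$
Choosing $b=\nabla\log m(v)$ yields
$$\|\nabla m\|\le m\sqrt{2\log(1/m)}\le\sqrt{2L}\,(m+\delta).$$
Thus $\log(m+\delta)$ is $\sqrt{2L}$-Lipschitz. With $A=\nabla^2\bar\varphi(0)+\delta I$,
$$e^{-\sqrt{2L}\|v\|}A\preceq\nabla^2\bar\varphi(v)+\delta I\preceq e^{\sqrt{2L}\|v\|}A.\tag{2}$$

If $\|v_k(x)\|\le6D$, then Taylor's formula and (2) give
$$\big|s_k(x)-g_k^\top(x-\mu_k)-\|x-\mu_k\|_{H_k}^2\big|\le\epsilon\big(\|x-\mu_k\|_{H_k}^2+\delta D^2\big).\tag{3}$$

Put $\kappa^2=(1-\lambda)^{-2}-1\le3\lambda$. Convexity gives, for every $v$,
$$\bar\varphi(\lambda v)\le\lambda\varphi(v)+(1-\lambda)E\varphi\big(Z/(1-\lambda)\big)=\lambda\varphi(v)+(1-\lambda)E\bar\varphi(\kappa Z).$$
Since $\sqrt{2L}\,\kappa\le n^{-1/2}$, (2) and rotational symmetry give
$$E\bar\varphi(\kappa Z)-\bar\varphi(0)\le\tfrac{\kappa^2}2E\big[e^{\|Z\|/\sqrt n}Z^\top AZ\big]\le C\lambda\,{\rm tr}A .$$
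Consequently, for all $x$,
$$\bar\varphi_k(0)-\tfrac1ne_k(x)\le-s_k(x)+C\big(\lambda^{-1}{\rm tr}(P_k^{-1}H_k)+n\delta\big).\tag{4}$$

**Step 2: concentration.** Put $W_k(x)=\sum_{i<k}\hat g_i^\top(x-\mu_i)$, so that $\Phi_k=U_k+2W_k$. Define $\bar U_k,\bar W_k,\bar P_k$ by replacing $\hat g_i,\hat H_i$ with $g_i,H_i$.

We claim that the following holds with probability at least $1-2\delta$. Whenever $k\le\ell+1$, $\|x\|\le8$, and
$$\|v_i(x)\|\le6D,\qquad\|P_i\|^{1/2}\le2(D+T)\qquad\text{for all }i<k,$$
we have
$$|U_k(x)-\bar U_k(x)|+|W_k(x)-\bar W_k(x)|\le\epsilon D^2.\tag{5}$$

First we bound the probability of truncation. Every $a$ in the polar body of $K$ satisfies $E\|Z\|_K\ge E(a^\top Z)_+=\|a\|/\sqrt{2\pi}$. Hence $\|\cdot\|_K$ is $Cn\sqrt L$-Lipschitz. Since $P\succeq D^2I/16$, both the mean and the Lipschitz constant of $Z\mapsto\|P^{-1/2}Z\|_K$ are at most $CL^{-5/2}$. Gaussian concentration and the $\chi^2$ tail bound give $\Pr(\chi=0)\le3e^{-L/4}$.

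Fix $x$, and consider only the steps with $\|v\|\le7D$, where $v=v_i(x)$. This is a predictable condition. The increments of $W(x)$ and $U(x)$ are $\chi Y\psi/n$, with
$$\psi=Z^\top v\qquad\text{and}\qquad\psi=\tfrac\lambda2\big((Z^\top v)^2-\|v\|^2\big),$$
respectively. They have three properties.

- Their conditional means are $E_i[\chi\varphi_i(Z)\psi]$, whereas the barred increments equal $E_i[\varphi_i(Z)\psi]$. By Cauchy–Schwarz the difference is at most $C\sqrt n\,De^{-L/8}$ per step, and at most $CD$ in total.
- Their absolute values are at most $CD\sqrt L$.
- Their conditional second moments are at most $CD^2(L\,E_iY^2/n^2+e^{-L/4})$. This follows by splitting according to whether $|Z^\top v|\le\sqrt L\|v\|$.

The process $\exp\sum_i(\frac12E_iY_i^2-Y_i^2)$ is a supermartingale. With probability at least $1-\delta$, therefore,
$$\sum_{i\le\ell}E_iY_i^2\le2\sum_{i\le\ell}Y_i^2+2L\le Cn^3L^2.$$
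On this event the total conditional variance is at most $CD^2nL^3$.

We use Freedman's inequality [11] in the following form. For a martingale with increments bounded by $b$, the probability that it ever exceeds $\sqrt{2Vu}+\frac23bu$ in absolute value while its conditional variance is at most $V$ is at most $2e^{-u}$.

Take $u=CnL$, and apply this at all points of a $(D+T)^{-3}$-net of the ball of radius 8. The net has at most $e^{CnL}$ points, and the resulting deviation is at most $CDnL^2=CD^2/L$.

Under the conditions of the claim, the net point $x'$ nearest to $x$ satisfies $\|v_i(x')-v_i(x)\|\le2(D+T)^{-2}$. In particular $\|v_i(x')\|\le7D$. Each increment changes by at most $CL$ times this distance, so the total change is at most $C$. This proves (5).

**Step 3: induction.** Work on the event of Step 2. Let $\mathcal E_k=\{x:\bar U_k(x)\le8D^2\}$. These sets decrease with $k$ and lie in the ball of radius 8. Since $\bar U_k^{1/2}$ is the Euclidean norm of an affine map,
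$$\big|\bar U_k(x)^{1/2}-\bar U_k(x')^{1/2}\big|\le\|x-x'\|_{\bar P_k}\le\bar U_k(x)^{1/2}+\bar U_k(x')^{1/2}.\tag{6}$$
We prove for $k\le\ell+1$ that
$$\bar U_k(\mu_k)\le2D^2,\qquad(1-\epsilon)\bar P_k\preceq P_k\preceq(1+\epsilon)\bar P_k.\tag{7}$$

This is clear for $k=1$. Suppose it holds up to some $k\le\ell$. By (1), $\|\bar P_{i+1}\|^{1/2}\le\|\bar P_i\|^{1/2}+1$ for $i\le k$, so $\|\bar P_{k+1}\|^{1/2}\le D+T$. By (6), every $x\in\mathcal E_i$ with $i\le k$ has $\|v_i(x)\|\le6D$. Thus (5) holds on $\mathcal E_j$, with index $j$, for every $j\le k+1$.

The phase has not ended before step $k$, so $U_k(\mu_k)<D^2$. Hence
$$\bar U_{k+1}(\mu_k)=\bar U_k(\mu_k)\le(1+\epsilon)D^2 .$$
If $\|v\|_{\bar P_{k+1}}=D$, then $\mu_k\pm v\in\mathcal E_{k+1}$ by (6). Taking the second difference of $U_{k+1}-\bar U_{k+1}$ at $\mu_k-v,\ \mu_k,\ \mu_k+v$ proves the matrix bounds in (7) for $k+1$. In particular, the test on $P$ in Algorithm 2 never fails, and $P_{k+1}\succeq P_k/4$.

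Optimality of $\mu_k$ gives
$$\Phi_k(x)\ge\Phi_k(\mu_k)+\|x-\mu_k\|_{P_k}^2\qquad(x\in K).\tag{8}$$
Therefore, on $K$,
$$\Phi_{k+1}(x)\ge\Phi_k(\mu_k)+\|x-\mu_k\|^2_{P_{k+1}}+2\hat g_k^\top(x-\mu_k),$$
with equality at $x=\mu_k$. Put $a_k=\|\hat g_k\|^2_{P_{k+1}^{-1}}\le4LY_k^2/n$. It follows that
$$\|\mu_{k+1}-\mu_k\|_{P_{k+1}}^2\le4a_k,\qquad-a_k\le\Phi_{k+1}(\mu_{k+1})-\Phi_k(\mu_k)\le0 .$$
The first bound and (6) complete the induction. Summing the second bound gives, for $k\le\ell+1$,
$$-\epsilon D^2\le\Phi_k(\mu_k)\le0.\tag{9}$$

**Step 4: regret within a phase.** Consider the convex function
$$\Psi_k(x)=D^2\|x\|^2/8+\sum_{i<k}s_i(x).$$
By (3) and (5), it differs from $U_k+W_k=\frac12(U_k+\Phi_k)$ by at most $\epsilon D^2$ on $\mathcal E_k$. Hence (7)–(9) give $\Psi_k(\mu_k)\le(1+\epsilon)D^2$. They also give, on $K\cap\mathcal E_k$,
$$\Psi_k(x)\ge\tfrac12\bar U_k(x)+\tfrac12\|x-\mu_k\|^2_{\bar P_k}-\epsilon D^2\ge\tfrac14\bar U_k(\mu_k)-\epsilon D^2,\tag{10}$$
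where the last step uses (6).

On $K\cap\partial\mathcal E_k$, the middle expression is at least $3D^2$. Convexity along segments from $\mu_k$ then gives $\Psi_k\ge3D^2$ on $K\setminus\mathcal E_k$. Thus the last bound in (10) holds on all of $K$.

By (1) and (7), $H_i\preceq\bar P_i$. Therefore
$$\sum_{i<k}{\rm tr}(P_i^{-1}H_i)\le4\log\frac{\det\bar P_k}{\det\bar P_1}\le CnL .$$
Summing (4), we obtain for all $x\in K$
$$\sum_{i<k}\big(\bar\varphi_i(0)-\tfrac1ne_i(x)\big)\le\tfrac18D^2-\tfrac14\bar U_k(\mu_k)+\epsilon D^2 .$$
The right side is always at most $D^2/4$. It is negative for $k=\ell+1$ if the phase ended because $U(\mu)\ge D^2$.

**Step 5: all phases.** Take a union bound over the starting times of the phases. Among the first $m$ steps, at most $\sum_{k\le m}Y_k^2/(n^3L^2)$ phases end by the other test, and at most one phase is incomplete.

The event $\chi=0$ is symmetric in $Z$, so convexity gives $E_kY_k\le n\bar\varphi_k(0)$. Since $nD^2=Q$, we conclude that
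$$\sum_{k\le m}\big(E_kY_k-e_k(x)\big)\le\frac Q4+\frac\beta4\sum_{k\le m}Y_k^2 .$$

Finally, $e^{y-y^2}\le1+y$ for $y\ge-1/2$, so $\exp\sum(Y_k-Y_k^2-E_kY_k)$ is a supermartingale. With probability at least $1-\delta$, for all $m$,
$$\sum_{k\le m}(Y_k-E_kY_k)\le\sum_{k\le m}Y_k^2+L .$$
Adding the last two bounds proves the inequality. The total failure probability is at most $(2T+1)\delta\le T^{-4}$. $\square$

## Appendix C. Proof of Lemma 3

Fix a block and drop its index. The function $\phi$ is convex, bounded by 1 in absolute value, and 1-Lipschitz for $\|\cdot\|_{K-K}$. Convexity also gives $\phi(x)\le F(x)-F(c)$.

With $\nu(x)=\max\{1,\|x\|_K\}$, define
$$\psi(x)=\nu(x)\,\phi\big(x/\nu(x)\big)+2\big(\nu(x)-1\big).$$
The function $s\phi(x/s)+2(s-1)$ is jointly convex on $\{(x,s):s\ge\nu(x)\}$. It is nondecreasing in $s$, because for $s'>s$,
$$s'\phi(x/s')-s\phi(x/s)\ge-(s'-s)-s(1-s/s')\ge-2(s'-s).$$
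Hence $\psi$, which is its minimum over $s$, is convex. Moreover, $\psi=\phi$ on $K$ and $\psi(X)\ge\phi(z)$.

The probe calls a comparison with probability $w/(M\theta)$. In every block, Lemma 1 therefore gives
$$|h|\le10M/G,\qquad E_k|h|\le10\eta,\qquad|Y|\le1/\beta,\qquad E_k|Y|\le23\eta.\tag{11}$$
In a regular block it also gives $E_k[h\mid Z]=\eta\phi(z)$. Thus $E_k[Y\mid Z]=e(X)$, where $e=\eta(\psi+\nu-1)$.

The function $e$ is convex and satisfies $|e|\le4\eta\nu$. By the Lipschitz bound for $\|\cdot\|_K$ in Appendix B, its Lipschitz constant is at most $C\eta n\sqrt L\le n$. So the hypotheses of Lemma 2 hold in regular blocks.

*(i)* We have $\beta Y^2\le8\beta h^2+\eta(\nu-1)$. In a regular block, Jensen's inequality gives
$$\eta^{-1}E_k[Y-\beta Y^2+8\beta h^2]\ge E_k\psi(X)\ge\max\{E_k\phi(z),\phi(\mu)\}.\tag{12}$$
In an irregular block, (11) shows that the outer inequality fails by at most 47.

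If $w'$ is the next weight, then
$$w(Y-\beta Y^2)=w-w'+(w_\eta-\tilde w)_+-(\tilde w-1)_+ .$$
The terms $w-w'$ have a nonpositive sum, since the weight starts at its lowest allowed value. Also $(w_\eta-\tilde w)_+\le w_\eta|Y|$, whose conditional mean is at most $23\eta w_\eta$. Multiplying (12) by $w\le1$ and summing up to $\tau$ proves (i).

*(ii)* Since $|Y|\le1/\beta$,
$$\log(1-Y+\beta Y^2)\ge-Y+\tfrac\beta2Y^2 .$$
Also $(\tilde w-1)_+\ge\log\tilde w-\log w'$. Summing gives
$$\eta\,\mathcal C(m)\ge\sum_{k\le m}\big(-Y_k+\tfrac\beta2Y_k^2\big)-\log(1/w_\eta).$$

Every rate used by Algorithm 3 satisfies $G\eta\ge G\eta[1]\ge N^{-1/2}$. Hence $\log(1/w_\eta)\le L\le Q/2$. On the event of Lemma 2, for $x\in K$,
$$\eta\,\mathcal C(m)\ge-\eta\sum_{k\le m}\phi_k(x)-Q\ge\eta\sum_{k\le m}\big(F_k(c_k)-F_k(x)\big)-Q .\qquad\square$$

## Appendix D. Proof of Proposition 1

Since $G\eta[1]\ge N^{-1/2}$, there are at most $J+1$ epochs. Put $S'=2(J+1)S$ and $\eta^*=\eta[S']$. The definition of $\eta^*$ gives
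$$\Lambda(\eta^*)\le2\sqrt{S'QMG\sigma N},\qquad S'Q/\eta^*\le\Lambda(\eta^*)+S'QG.\tag{13}$$

Fix an epoch with rate $\eta$, condition on the history at its start, and write $\Lambda=\Lambda(\eta)$. Let $\tau$ be its last block. For the analysis we continue the epoch to block $N$, ignoring the test in step 4 of Algorithm 3. This continued run agrees with the actual run up to $\tau$.

The remaining regular blocks can be partitioned into a family $\mathcal I$ of at most $S'$ of the epoch's dyadic intervals, each lying inside one piece. Write $x_I^*$ for the comparison point on $I$. Define
$$\mathcal X=\sum_{k\le\tau}\Big(\sum_{t\in{\rm block}\ k}f_t(x_t)-3F_k(c_k)\Big),\qquad\mathcal R=\sum_{I\in\mathcal I}\ \sum_{k\in I,\,k\le\tau}\big(F_k(c_k)-F_k(x_I^*)\big).$$
The regret of the epoch is at most $E\mathcal X+3E\mathcal R+3S$.

Let $\mathcal C$ and $\mathcal V$ be the totals over all probes at time $\tau$, and let $\mathcal C^0$ be the total credit of the main probes.

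**Step 1: the cost of probing.** A probe of rate $2^r\eta$ is launched with probability $2^{-r}$, and its lowest weight is $2^rG\sigma\eta$. Hence the sum over launched probes of the lowest weight times $|I|$ has expectation at most $\Lambda$.

Apply Lemma 1 in a regular block, and multiply by the probability $w/(M\theta)$ of a comparison. A probe of rate $\eta'$ then contributes to $E\mathcal X$ at most
$$\frac3{2M}\,wE_k\phi(z)-8\cdot\frac{8\beta wE_kh^2}{\eta'}+w_{\eta'} .$$
The middle term is eight times the expected increment of that probe's $\mathcal V$. In an irregular block, (11) and Assumption 2 show that the sum of these bounds fails by at most $C$.

Summing and applying Lemma 3(i), with $M\ge4$, gives
$$E\mathcal X\le24\Lambda-7E\mathcal V-E\mathcal C/M+CS.\tag{14}$$

**Step 2: the regret of the centres.** Difference quotients of a convex function increase with the step length, and $\theta\ge\sigma$. By the choice of $c_k$ and Jensen's inequality, in every block
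$$\sum_{\rm main}w\,\phi(\mu)\ge\frac1\sigma\sum_{\rm main}w\big(F_k(c_k+\sigma(\mu-c_k))-F_k(c_k)\big)\ge0 .$$
Lemma 3(i) therefore gives
$$E\mathcal C^0\le E\mathcal V+23\Lambda+CMS .$$

Applying Lemma 3(ii) to the main probes on the intervals of $\mathcal I$ gives
$$E\mathcal R\le S'Q/\eta+E\mathcal C^0+1 .$$
The last term covers the failure event, on which $\mathcal R\le N$. Together with (14), the regret of the epoch is at most
$$93\Lambda+3S'Q/\eta-E\mathcal C/M+CMS.\tag{15}$$

**Step 3: epochs with $\eta\ge\eta^*$.** If $S'Q/\eta^*>\Lambda(\eta^*)$, then $\eta^*=1/G$. There is then at most one such epoch, and we use (15) directly.

Otherwise $S'Q/\eta\le\Lambda(\eta)$ for all these epochs. Let $p(\eta)$ be the probability that the epoch of rate $\eta$ starts, with $p(2/G)=0$. The next epoch starts only if $\mathcal C\ge200M\Lambda(\eta)=100M\Lambda(2\eta)$. By (15), the unconditional contribution of the epoch of rate $\eta$ is at most
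$$100\,p(\eta)\Lambda(\eta)-100\,p(2\eta)\Lambda(2\eta)+CMS .$$
These bounds telescope. In either case, the epochs with $\eta\ge\eta^*$ contribute at most
$$100\Lambda(\eta^*)+3S'Q/\eta^*+CJMS.\tag{16}$$

**Step 4: epochs with $\eta<\eta^*$.** Write $\eta^*=2^r\eta$, so that $2^r\le\sqrt N$. Since $\eta[1]\le\eta<1/G$, we have $Q/\eta\le\Lambda$.

Let $\tau_0\ge\tau$ be the first block of the continued run at which the main credit alone reaches $200M\Lambda$, or $N$ if there is none. A probe earns at most $1/\eta\le\Lambda$ in one block. Hence both $\mathcal C$ and the main credit at $\tau_0$ are at most $201M\Lambda$.

For $I\in\mathcal I$, define
$$A_I=\max_{m\le\tau_0}\Big(\sum_{k\in I,\,k\le m}\big(F_k(c_k)-F_k(x_I^*)\big)-Q/\eta^*\Big)_+ .$$
Then
$$\mathcal R\le S'Q/\eta^*+\sum_{I\in\mathcal I}A_I\,\mathbf 1\{\min I\le\tau\}.\tag{17}$$

We now use the fact that the functions are fixed in advance. By Assumption 3, the noise can be written as $\varepsilon_t(x_t,\omega_t)$, where the variables $\omega_t$ are independent of each other and of the algorithm's coins. The slot is drawn without regard to which probes were launched. A main probe learns only from its own comparisons, and the centres depend only on the main probes.

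In the continued run, therefore, the main probes, the centres, $\tau_0$ and all $A_I$ do not depend on the launch coins with $r\ge1$. The event $\{\min I\le\tau\}$ is decided before $\zeta_{I,r}$ is tossed. Thus $\zeta_{I,r}$ is independent of $A_I\mathbf 1\{\min I\le\tau\}$, and
$$E\sum_{I\in\mathcal I}A_I\mathbf 1\{\min I\le\tau\}=2^rE\sum_{I\in\mathcal I}\zeta_{I,r}A_I\mathbf 1\{\min I\le\tau\}.\tag{18}$$

Except with probability at most $2NT^{-4}$, Lemma 3(ii) holds in the continued run for all probes of rates $\eta$ and $\eta^*$ launched on intervals of $\mathcal I$. On this event we bound the last sum in two parts.

- If $\max I\le\tau$ and $\zeta_{I,r}=1$, then $A_I$ is at most the credit of the probe of rate $\eta^*$ on $I$. These terms sum to at most $\mathcal C\le201M\Lambda$.
- At most one other interval has started by time $\tau$. Its main probe gives $A_I\le Q/\eta+201M\Lambda\le202M\Lambda$.

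Outside this event the sum is at most $N$. Since $2^r\Lambda=\Lambda(\eta^*)$, (17) and (18) give
$$E\mathcal R\le S'Q/\eta^*+403M\Lambda(\eta^*)+1.\tag{19}$$
Also $E\mathcal X\le24\Lambda(\eta^*)+CS$ by (14).

**Step 5: summation.** Add (16) and the bounds of Step 4 over at most $J+1$ epochs. The last $T-3N$ iterations cost at most 2. Using (13),
$$R_T\le CJ\Big(M\sqrt{S'QMG\sigma N}+S'QG+MS\Big).$$
Substituting $J\le L$, $M\le L^2$, $S'\le2LS$, $G\le CL^8$ and $Q=n^3L^6$ proves the result. $\square$

## Appendix E. Proof of Corollary 1

Cut the iterations into intervals of length $m\le T$, and replace $x_t^*$ by a constant on each interval. We may use either the first comparison point of each interval or a minimizer of its first function. The better of these two choices increases the total comparison loss by at most $2mB$.

Apply Proposition 1 with $S\le2T/m$. If $m\ge n^3$, its first term dominates, up to a constant. If $m<n^3$, that term already exceeds the trivial bound $T$. Hence
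$$R_T\le\widetilde O\big(n^{3/2}T/\sqrt m\big)+2mB .$$
Choose $m=\lceil\min\{T,\ n(T/B)^{2/3}\}\rceil$, with $m=T$ if $B=0$, and use $B\le T$. $\square$

## Appendix F. Proof of Proposition 2

Let $p$ be an affine function that maps $K$ onto $[0,1]$. We use
$$f_t(x)=\tfrac14+\tfrac14s_t\,p(x)+b_t,\qquad s_t\in\{-1,1\},$$
where the $b_t$ are independent and uniform on $[0,\sigma/2]$. Write $p_t=p(x_t)$. The regret at iteration $t$ is $p_t/4$ if $s_t=1$, and $(1-p_t)/4$ if $s_t=-1$. It suffices to bound from below the regret averaged over the shifts and over a random choice of signs.

First draw $s_1,\dots,s_S$ independently and uniformly, and keep the sign constant afterwards. Each of the first $S$ iterations costs $1/8$ in expectation, for any number of simultaneous measurements. This gives the bound $S/8$, which settles the case $\sigma\le S/T$.

Now let $\sigma>S/T$. Form $\lfloor S/3\rfloor$ segments of length $\ell=\lfloor T/\lfloor S/3\rfloor\rfloor\ge T/S$. Put $m=\lfloor\sqrt{\sigma\ell}\rfloor\ge1$. Each segment contains $W=\lfloor\ell/m\rfloor\ge\ell/(2m)$ disjoint windows of length $m$.

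Independently in each segment, with probability $1/2$, set $s_t=-1$ on one uniformly chosen window. All other signs are $+1$. The resulting sequence has at most $S$ pieces.

Fix a segment and condition on the history before it. Let $E_0$ denote expectation when no window is chosen, and $E_j$ expectation when window $j$ is chosen. Put
$$a_j=E_0\sum_{t\in{\rm window}\ j}p_t .$$
If $\sum_ja_j\ge m/16$, the expected regret in the segment is at least $m/128$.

Suppose instead that $\sum_ja_j<m/16$. Changing the sign shifts a measurement by $p_t/2$, so it changes the law of that measurement by at most $p_t/\sigma$ in total variation. Couple the runs under $E_0$ and $E_j$ step by step. They then agree to the end of window $j$ except with probability at most $a_j/\sigma$. Hence
$$\frac1W\sum_jE_j\sum_{t\in{\rm window}\ j}p_t\le\frac1W\sum_j\Big(a_j+\frac{ma_j}\sigma\Big)\le\frac{2m}{\ell}\cdot\frac{2m}{\sigma}\cdot\frac m{16}\le\frac m4 .$$
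In this case the expected regret in the segment is at least $3m/32$.

Summing over the segments gives at least $\lfloor S/3\rfloor m/128\ge C^{-1}\sqrt{\sigma ST}$. $\square$

## Appendix G. Proof of Proposition 3

Run SPSA1-T with its parameter $\sigma$ set to $1/T$, and modify Algorithm 1 as follows. In each of the first two iterations, measure at both $u$ and $c$. Let $\Delta$ be the difference from the first iteration, clipped to $[-4\theta,4\theta]$. In the third iteration, make both measurements at the point selected by step 2 of Algorithm 1. Return $d=\Delta$. In a block with no comparison, make all measurements at the centre.

The shifts $b_t$ cancel from $\Delta$ and from the regret, so we may replace $f_t$ by $g_t$. For this sequence the comparison points are $(S,1/T)$-admissible.

We always have $|d|\le4\theta$. In a regular block, $d=F_k(u)-F_k(c)$, and the expected charge is $3F_k(c)+\frac32d-\gamma d^2$. Thus Lemma 1 remains valid.

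The main probes still depend only on their own comparisons. The proofs of Lemma 3 and Proposition 1 therefore apply unchanged, and give
$$R_T\le C\log^{16}(nT)\big(n^{3/2}\sqrt S+n^3S\big)\le C\log^{16}(nT)\,n^3S .\qquad\square$$
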